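# A Polynomial-Time Permissiveness Index for Nondeterministic Automata and the Complexity of Supremal Simulation-Based Subautomata

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control of nondeterministic discrete event systems, one solution is at least as permissive as another if it simulates it. We ask whether this kind of permissiveness can be measured by an efficiently computable number, and show that it can. Every finite automaton is assigned, in polynomial time, a rational index that increases strictly along the simulation preorder. Two automata have the same index exactly when they simulate each other. We apply the index to the simulation-based controllable and strong observable subautomata of Sun, Lin and Liu, without their calculability assumption. Deciding whether one of these subautomata simulates all the others is $\Delta_2^p$-complete. Under inclusion of marked languages, the corresponding problem is PSPACE-complete. Under inclusion of state sets, it lies in DP and is DP-complete under randomized reductions. All three lower bounds hold for one fixed deterministic plant with three states and two events.

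## I. INTRODUCTION

Simulation and bisimulation compare systems by their branching behavior, which generated languages do not record. They are therefore used in the supervisory control of nondeterministic discrete event systems (DESs).

Zhou, Kumar and Jiang proved a small model theorem for bisimilarity supervisors [1]. Liu, Lin and Dziong characterized achievable specifications by simulation-based controllability and observability [2]. Sun, Lin and Chen computed supremal sub-specifications of deterministic specifications [3]. Takai constructed maximally permissive supervisors for similarity control [4], and Wang et al. extended the construction to infinite systems [5]. In [3]–[5] the solution may use new states, and it is obtained from a fixed point.

Sun, Lin and Liu [6], following [7], instead repair a specification by deleting some of its states. Their fixed-point method for the supremal simulation-based controllable and strong observable subautomaton assumes that the specification is *calculable*. Roughly, this means that no state reached by two different strings lacks a required event. They work with sets ordered by inclusion, and point out that simulation is an alternative order but only a preorder [6, Remark 1].

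Without calculability, there may be exponentially many incomparable repairs, as well as exponentially long chains of improvements. One would like to select a repair by maximizing an objective function. This leads to our question: *is there an efficiently computable number that increases whenever an automaton becomes strictly more permissive in the simulation preorder?*

The known candidates do not provide one. Language measures [8] cannot separate automata with the same languages. Simulation-minimal automata [9] are canonical, but provide no monotone numbering. The closest result is Kriegel's rank function for $\mathcal{EL}$ concepts, which are finite trees compared by simulation [10]. It is strictly monotone, but it does not cover cycles, and its values can be $n$-fold exponential on trees of size $O(n)$ [11]. A polynomial-time linear order extending simulation would not obviously suffice either. To our knowledge, it is open whether an extreme element of every such efficiently comparable order can be found in deterministic polynomial time with an NP oracle [12], [13].

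This paper answers the question positively for all finite automata (Theorem 1). Three operators are used, namely a truncation operator, an encoding operator and a folding operator. The resulting index turns the search for a maximally permissive solution into binary search (Theorem 2). This gives the exact complexity of the supremal subautomaton problem in the simulation preorder (Theorem 3), which we then compare with two other orders (Theorem 4).

Several ingredients are borrowed. Dominated successors are removed as in [9]. Our order on finite behaviors is Ackermann's order on hereditarily finite sets [14]; numerical encodings of sets with cycles are studied in [15], [16]. The recovery of an automaton from a finite part of its behavior goes back to Moore [17]. What we add is a dictionary encoding of polynomial length that preserves Ackermann's order, and a stopping rule that makes the encoding finite on automata with cycles.

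Section II fixes the notation. Section III treats behaviors of bounded depth, and Section IV constructs the index. Section V applies it to supremal subautomata. Examples are given in Section VI and conclusions in Section VII.

## II. PRELIMINARY

### A. Discrete Event System

An automaton $R=(Q,\Sigma,q_0,\delta,Q_m)$ has a finite state set $Q$, a finite nonempty event set $\Sigma$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to2^Q$ and a set $Q_m$ of marked states. Its generated and marked languages are $L(R)$ and $L_m(R)$. We write $q\xrightarrow{\sigma}q'$ for $q'\in\delta(q,\sigma)$. Events are controllable ($\Sigma_c$) or uncontrollable ($\Sigma_{uc}$), and observable ($\Sigma_o$) or unobservable ($\Sigma_{uo}$). The projection $P$ erases unobservable events.

**Definition 1.** A relation $\phi$ between states is a *simulation* if, for each $(p,q)\in\phi$,

1. every $p\xrightarrow{\sigma}p'$ is matched by some $q\xrightarrow{\sigma}q'$ with $(p',q')\in\phi$;
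2. $q$ is marked if $p$ is marked.

We write $p\prec q$ if some simulation contains $(p,q)$, and $p\approx q$ if $p\prec q\prec p$. Automata are compared through their initial states. Note that $\prec$ is reflexive.

**Definition 2.** The *subautomaton* of $R$ induced by a set $Z\subseteq Q$ containing $q_0$ keeps the states in $Z$, their marking, and all transitions between them. As in [6], inaccessible states are then discarded.

**Definition 3** ([6]). Let $G$ be a plant and $H$ a subautomaton of a specification $R$, with transition function $\delta_H$. Then $H$ is *simulation-based controllable and strong observable*, or *admissible* for short, if the following hold.

- **(S)** $H\prec G$.
- **(C)** If $q\in\delta_H(q_0,s)$, $\sigma\in\Sigma_{uc}$ and $s\sigma\in L(G)$, then $\delta_H(q,\sigma)\neq\emptyset$.
- **(SO1)** $L(G)\cap\Sigma_{uo}^*\subseteq L(H)$.
- **(SO2)** If $s_1\in L(H)\setminus\{\epsilon\}$, $P(s_1)=P(s_2)$, $q\in\delta_H(q_0,s_2)$, $\sigma\in\Sigma_c$ and $s_1\sigma,s_2\sigma\in L(G)$, then $\delta_H(q,\sigma)\ne\emptyset$.

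A member of a preordered family is *supremal* if it is above every member. It is *maximal* if no member is strictly above it.

### B. Complexity Theory

The classes $\Delta_2^p$ and $\mathrm{FP}^{\mathrm{NP}}$ consist of the decision and function problems solvable in deterministic polynomial time with an NP oracle. A problem is in DP if it is the intersection of a problem in NP and a problem in coNP. All formulas below are in conjunctive normal form.

**Lemma 1** ([18]). Given a formula $\varphi(v_1,\dots,v_N)$ and $1\le k\le N$, it is $\Delta_2^p$-complete to decide whether $\varphi$ is satisfiable with $v_k=1$ in its lexicographically largest satisfying assignment. Computing the first $k$ bits of that assignment, or reporting that none exists, is $\mathrm{FP}^{\mathrm{NP}}$-complete under metric reductions.

The parameter $k$ allows the auxiliary variables of the conversion to conjunctive normal form to be placed last.

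**Lemma 2.** Deciding whether a formula has exactly one satisfying assignment is coNP-hard [19] and DP-complete under randomized reductions [20]. Deciding whether $L_m(B)=\Sigma^*$ for an automaton $B$ with two events is PSPACE-complete [21].

## III. BOUNDED DEPTH

In Sections III and IV, the marking of a state is replaced by a self-loop with one extra event. This does not change which relations are simulations. The events are numbered $1,\dots,|\Sigma|+1$.

We use the usual approximations of $\prec$. The relation $p\prec_0q$ always holds, and $p\prec_{k+1}q$ holds if every $p\xrightarrow{\sigma}p'$ is matched by some $q\xrightarrow{\sigma}q'$ with $p'\prec_kq'$. These preorders contain $\prec$ and decrease with $k$. On a finite automaton they lose a pair at each step until they become a simulation. Hence

$$\prec_k\;=\;\prec\quad\text{on the states of an $n$-state automaton, for all }k\ge n^2.\tag{1}$$

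For two automata, (1) is applied to their disjoint union.

### A. Truncation Operator

**Definition 4.** *Forms* are defined inductively: a form is a finite, possibly empty, set of pairs $(\sigma,u)$, where $\sigma$ is an event and $u$ is a form. A form $t$ is regarded as a state with a transition $t\xrightarrow{\sigma}u$ for each $(\sigma,u)\in t$. The forms reachable from $t$, including $t$, are its *subforms*. The length of a longest path from $t$ is its *height*.

Write $(\sigma,u)\prec(\sigma',u')$ if $\sigma=\sigma'$ and $u\prec u'$. Then $t\prec t'$ exactly when each pair of $t$ is below some pair of $t'$. A form is *reduced* if none of its subforms contains two distinct pairs related by $\prec$.

**Definition 5.** For distinct forms, $t<u$ if the largest pair in their symmetric difference belongs to $u$. Here pairs are compared first by their events and then, recursively, by $<$.

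By induction on height, $<$ is a linear order. It is the lexicographic order on the decreasing lists of pairs, where a proper prefix counts as smaller.

**Proposition 1.** If $t$ and $u$ are reduced and $t\prec u$, then $t\le u$. In particular, $\prec$ is antisymmetric on reduced forms.

*Proof.* We use induction on the larger height. Suppose that $t>u$, and let $\pi\in t\setminus u$ be the largest pair in the symmetric difference. There is $\pi'\in u$ with $\pi\prec\pi'$. Since $\pi'\ne\pi$, the induction hypothesis gives $\pi<\pi'$. Thus $\pi'$ is not in the symmetric difference, so $\pi'\in t$. This contradicts the assumption that $t$ is reduced. ∎

**Definition 6.** The *truncation operator* assigns forms $T_k(p)$ to a state $p$. We put $T_0(p)=\emptyset$, and let $T_{k+1}(p)$ consist of the $\prec$-maximal elements of

$$\{(\sigma,T_k(p')) : p\xrightarrow{\sigma}p'\}.\tag{2}$$

For an automaton $A$, $T_k(A)$ is the truncation of its initial state.

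By induction and Proposition 1, all truncations are reduced, and every pair in (2) is below a pair of $T_{k+1}(p)$.

**Proposition 2.** For all states $p,q$:

1. $p\prec_kq$ if and only if $T_k(p)\prec T_k(q)$. Consequently, $T_k(p)=T_k(q)$ if and only if $p\prec_kq\prec_kp$.
2. $T_h(T_k(p))=T_h(p)$ whenever $h\le k$.

*Proof.* 1) The case $k=0$ is trivial. By the induction hypothesis, $p\prec_{k+1}q$ says that each pair in the set (2) for $p$ is below a pair in the set (2) for $q$. Removing nonmaximal pairs from both sets does not affect this statement. The consequence follows from antisymmetry.

2) We show by induction that $p\prec_kT_k(p)\prec_kp$. A pair $(\sigma,T_k(p'))$ of $T_{k+1}(p)$ is matched by $p\xrightarrow{\sigma}p'$. Conversely, if $p\xrightarrow{\sigma}p'$, then some $(\sigma,u)\in T_{k+1}(p)$ satisfies $p'\prec_kT_k(p')\prec u$. This completes the induction. Since $\prec_k$ is contained in $\prec_h$, part 1 gives the result. ∎

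Forms are stored as acyclic graphs in which equal subforms are shared. Equality, $<$ and $\prec$ between all subforms can be tabulated bottom-up in polynomial time. If $A$ has $n$ states and $m$ transitions, then $T_k(A)$ has at most $nk+1$ subforms, which together contain at most $mk$ pairs. It is therefore computable in time polynomial in $k$ and the size of $A$.

### B. Encoding Operator

Writing a form as nested decreasing lists preserves $<$, but may take exponential space. Replacing repeated subforms by pointers saves space, but arbitrary pointers destroy the order. We therefore record where each subform lies *among those already written*, whether or not it is new. For a finite set $D$ of forms, put

$$\mathrm{pos}_D(t)=2\,|\{d\in D:d<t\}|+\begin{cases}1,&t\in D,\\0,&t\notin D.\end{cases}$$

**Definition 7.** The *encoding operator* $\mathrm{Code}(t)$ is the following recursive procedure. All calls share one dictionary $D$.

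1. Output $\mathrm{pos}_D(t)$. If $t\in D$, return.
2. For each $(\sigma,u)\in t$ in decreasing order, output $\sigma$ and call $\mathrm{Code}(u)$.
3. Output $0$ and insert $t$ into $D$.

The output obtained from the initial dictionary $D$ is denoted by $c_D(t)$.

For finite sequences of numbers, write $w\sqsubset w'$ if they differ at a position present in both, and $w$ has the smaller entry at the first such position. This relation is preserved by adding a common prefix and by appending arbitrary suffixes.

**Proposition 3.** If $t<u$, then $c_D(t)\sqsubset c_D(u)$ for every $D$. Moreover, suppose that $t$ has $N$ subforms containing $E$ pairs in total. Then $c_\emptyset(t)$ is computable in polynomial time and has $1+2E+N$ entries, each at most $\max(2N,|\Sigma|+1)$.

*Proof.* We prove the first statement for all $D$ by induction on the height of $u$.

If $t\in D$, then $t$ is counted among the forms below $u$, so $\mathrm{pos}_D(t)<\mathrm{pos}_D(u)$. If $t\notin D$, then $\mathrm{pos}_D(t)\le\mathrm{pos}_D(u)$, and equality forces $u\notin D$ by parity. Thus either the first entry proves the claim, or the first entries agree and both calls reach step 2.

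In the latter case, the two calls process the longest common prefix of the two decreasing lists identically. They produce the same output and the same dictionary $D'$. Since $t<u$, the list of $u$ has a next pair $(\tau,u')$. There are three cases.

- The list of $t$ is exhausted. The next outputs are $0$ and $\tau>0$.
- Its next pair is $(\sigma,t')$ with $\sigma<\tau$. The next outputs are $\sigma$ and $\tau$.
- Its next pair is $(\tau,t')$ with $t'<u'$. Both calls output $\tau$, and $c_{D'}(t')\sqsubset c_{D'}(u')$ by induction.

In each case $c_D(t)\sqsubset c_D(u)$.

For the second statement, each subform reaches step 2 exactly once. It cannot be called during its own expansion, and afterwards it belongs to $D$. The output therefore consists of $1+E$ positions, $E$ events and $N$ closing zeros. ∎

## IV. UNBOUNDED DEPTH

No single depth distinguishes all automata. A depth chosen from the number of states would give different codes to equivalent automata. We therefore encode successively deeper truncations, and stop when the automaton can be recovered from the current one.

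### A. Folding Operator

**Definition 8.** For a form $t$ and $h\ge1$, the automaton $\mathrm{Fold}_h(t)$ is defined as follows.

- Its states are the forms $T_h(u)$, where $u$ is reachable from $t$ in at most $h$ steps.
- Its initial state is $T_h(t)$.
- It has a transition $T_h(u)\xrightarrow{\sigma}T_h(u')$ whenever $u$ is reachable from $t$ in fewer than $h$ steps and $(\sigma,u')\in u$.

This automaton is computable in time polynomial in $h$ and the stored size of $t$.

**Proposition 4.** If $A$ has $n$ states and $h\ge n^2$, then $\mathrm{Fold}_h(T_{2h}(A))\approx A$.

*Proof.* Call a transition $p\xrightarrow{\sigma}p'$ *dominant* if no $\sigma$-successor of $p$ is strictly above $p'$ in $\prec$. By (1) and Proposition 2, for $k\ge h$ we have

$$T_{k+1}(p)=\{(\sigma,T_k(p')):p\xrightarrow{\sigma}p'\text{ is dominant}\}.$$

Hence, for $i\le h$, the forms reachable from $T_{2h}(A)$ in exactly $i$ steps are the forms $T_{2h-i}(p)$ with $p$ reachable by exactly $i$ dominant transitions. Applying $T_h$ to such a form gives $T_h(p)$, by Proposition 2.

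Let $W$ be the set of states reachable by dominant transitions. Each is reached in fewer than $n\le h$ such steps. Thus $F=\mathrm{Fold}_h(T_{2h}(A))$ has the states $T_h(p)$ for $p\in W$, and its transitions are the images of the dominant transitions leaving states of $W$. Also, $T_h(p)=T_h(r)$ if and only if $p\approx r$.

The relation $\{(T_h(p),q):p\in W,\ p\prec q\}$ is a simulation from $F$ to $A$. Indeed, a transition leaving $T_h(p)$ is the image of some $r\xrightarrow{\sigma}r'$ with $r'\in W$ and $r\approx p\prec q$. So there is $q\xrightarrow{\sigma}q'$ with $r'\prec q'$.

The relation $\{(p,T_h(q)):q\in W,\ p\prec q\}$ is a simulation from $A$ to $F$. Indeed, $p\xrightarrow{\sigma}p'$ is matched by some $q\xrightarrow{\sigma}q'$ with $p'\prec q'$, and this transition can be chosen dominant.

Both relations contain the pair of initial states. ∎

### B. Permissiveness Index

**Definition 9.** Write $A\lhd B$ if the sequence $T_2(A),T_4(A),T_8(A),\dots$ is lexicographically smaller, with respect to $<$, than the corresponding sequence for $B$.

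**Proposition 5.** The relation $\lhd$ is a strict linear order on $\approx$-classes and is decidable in polynomial time. If $A\prec B$, then $A\lhd B$ or $A\approx B$.

*Proof.* By (1) and Proposition 2, the two sequences coincide exactly when $A\approx B$. Otherwise, they differ at or before the first power of two that is at least $n^2$, where $n$ is the total number of states. This proves the first statement. If $A\prec B$, Propositions 1 and 2 give $T_k(A)\le T_k(B)$ for all $k$. ∎

**Algorithm 1.** The input is an automaton $A$. Start with $h=1$ and an empty sequence $w$.

*Step 1.* Compute $t=T_{2h}(A)$ and append $c_\emptyset(t)$ to $w$.

*Step 2.* Compute $F=\mathrm{Fold}_h(t)$. Append the *verdict*, which is $0$ if $A\lhd F$, $1$ if $A\approx F$, and $2$ if $F\lhd A$. If the verdict is not $1$, double $h$ and return to Step 1.

*Step 3.* Replace each entry $z$ of $w$ by the bit string $1^\ell\,0\,\mathrm{bin}(z+1)$, where $\ell$ is the length of the binary expansion $\mathrm{bin}(z+1)$. If the resulting string is $b_1\cdots b_r$, return $\mu(A)=\sum_{i=1}^r b_i2^{-i}$.

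**Theorem 1.** Algorithm 1 runs in polynomial time. For all finite automata $A,B$ over the same ordered event set,

$$A\prec B\ \Rightarrow\ \mu(A)\le\mu(B),\qquad\qquad \mu(A)=\mu(B)\iff A\approx B.$$

If $A$ has $n$ states and $m$ transitions, then $\mu(A)$ is a dyadic rational in $(0,1)$ with $O(n^2(n+m)\log(n+|\Sigma|))$ binary digits.

*Proof.* By Proposition 4, the algorithm stops with $h<2n^2$. Each round takes polynomial time by Section III and Proposition 5. By Proposition 3, round $h$ appends $O(h(n+m))$ entries of magnitude $O(n^3+|\Sigma|)$. Summing over the rounds gives the bound on the number of digits.

If $A\approx B$, the two runs have the same truncations and verdicts, so $\mu(A)=\mu(B)$. By Proposition 5, it remains to show that $A\lhd B$ implies $\mu(A)<\mu(B)$.

Let $w_A,w_B$ be the sequences produced. Let $h^*$ be the first value among $1,2,4,\dots$ with $T_{2h^*}(A)\ne T_{2h^*}(B)$. Then $T_{2h^*}(A)<T_{2h^*}(B)$.

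Consider a round $h<h^*$ that both runs enter with equal sequences. They append the same code and construct the *same* automaton $F$. Since $A\lhd B$, the verdict for $A$ is at most the verdict for $B$, and the verdicts are not both $1$. If the verdicts differ, then $w_A\sqsubset w_B$. If they agree, both runs enter the next round with equal sequences. If round $h^*$ is reached in this way, Proposition 3 gives $w_A\sqsubset w_B$.

Finally, the bit strings assigned in Step 3 to numbers $z<z'$ are related by $\sqsubset$. Hence so are the two complete bit strings. As both are finite, $\mu(A)<\mu(B)$. ∎

**Remark 1.** An integer-valued index with these properties cannot exist. The unmarked paths labeled $a,a^2,a^3,\dots$ form an infinite strictly increasing chain below a single $a$-loop. Further, unless $\mathrm P=\mathrm{PSPACE}$, Theorem 1 has no analogue for inclusion of marked languages, because equality of indices would decide universality.

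**Remark 2.** The index is an ordinal scale and depends on the numbering of the events. The inequality $\mu(A)<\mu(B)$ shows that $A$ does not simulate $B$. It does not show that $B$ simulates $A$, since a numerical scale must also rank incomparable automata.

## V. SUPREMAL SUBAUTOMATA

### A. Computation of Maximal and Supremal Subautomata

We first put admissibility in a simpler form. Let $E_0$ be the set of events $\sigma\in\Sigma\cap L(G)$ that are uncontrollable, or unobservable, or satisfy $u\sigma\in L(G)$ for some nonempty $u\in\Sigma_{uo}^*$.

**Proposition 6.** A subautomaton $H$ is admissible if and only if $H\prec G$ and the following hold.

- **(i)** If $s\ne\epsilon$, $q\in\delta_H(q_0,s)$, $\sigma\in\Sigma$ and $s\sigma\in L(G)$, then $\delta_H(q,\sigma)\ne\emptyset$.
- **(ii)** $\delta_H(q_0,\sigma)\ne\emptyset$ for all $\sigma\in E_0$.

In particular, admissibility is decidable in polynomial time.

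*Proof.* (Necessity) Condition (i) follows from (C) and from (SO2) with $s_1=s_2=s$. In (ii), uncontrollable events are covered by (C) and unobservable events by (SO1). For the remaining events, (SO1) gives $u\in L(H)$, and (SO2) applies with $s_1=u$ and $s_2=\epsilon$.

(Sufficiency) Condition (C) is immediate. Condition (SO1) follows by induction on the length of the string, using (ii) for the first event and (i) afterwards. Condition (SO2) follows from (i) if $s_2\ne\epsilon$. If $s_2=\epsilon$, then $s_1$ is nonempty and unobservable, so $\sigma\in E_0$.

Simulation is decidable in polynomial time by (1). The set $E_0$ is found by reachability in $G$, and (i) is checked by reachability in the synchronous product of $H$ and $G$. ∎

**Definition 10.** A family $\mathcal F(I)$ of automata over a common event set, depending on an instance $I$, is *polynomially described* if it is the set of outputs of a polynomial-time procedure of the following kind. The procedure receives $I$ and a bit string of a prescribed polynomial length, and either rejects or returns an automaton.

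By Proposition 6, the admissible subautomata form such a family, with the bit string giving the set $Z$.

**Algorithm 2.** The input is an instance $I$. Start with $M=\emptyset$. A *candidate* is a member of $\mathcal F(I)$ that is not simulated by any member of $M$.

*Step 1.* If there is no candidate, stop.

*Step 2.* Find the largest index of a candidate by binary search.

*Step 3.* Find a candidate with this index, add it to $M$, and return to Step 1.

**Theorem 2.** For every polynomially described family, Algorithm 2 lists exactly one member of each $\approx$-class of $\prec$-maximal members. With an NP oracle, each round takes deterministic time polynomial in $|I|$ and $|M|$. Hence a maximal member of a nonempty family is computable in $\mathrm{FP}^{\mathrm{NP}}$, and the existence of a supremal member is in $\Delta_2^p$.

*Proof.* By Theorem 1, all indices in $\mathcal F(I)$ have polynomially many digits. Whether some candidate has index at least a given dyadic rational, and a description with a given prefix, is a question in NP. Polynomially many such questions implement Steps 1–3.

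Suppose that $H$ is selected and $H\prec H'\in\mathcal F(I)$. By transitivity, $H'$ is also a candidate, so $\mu(H')\le\mu(H)$. Theorem 1 then gives $H'\approx H$. Thus $H$ is maximal. Being a candidate, it is not equivalent to an earlier selection.

The family is finite, so the algorithm stops. At that point every member is simulated by a member of $M$, so every maximal class is represented. A supremal member exists exactly when the algorithm stops with $|M|=1$, which is known by the second execution of Step 1. ∎

**Remark 3.** Theorem 2 also applies to similarity control [4] with a bound $k$, given in unary, on the number of supervisor states. Consider the closed loops $S\|G$ such that $S$ has at most $k$ states, $S$ disables no uncontrollable event, and $S\|G\prec R$. They form a polynomially described family. So if such supervisors exist, one that is maximally permissive among them is computable in $\mathrm{FP}^{\mathrm{NP}}$.

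### B. Supremal Subautomata under Simulation

We now show that the bounds of Theorem 2 are attained. Let $G_0$ be the plant with events $a,b$, both uncontrollable and observable, initial state $x_0$, all states marked, and transitions

$$x_0\xrightarrow{a}x_0,\qquad x_0\xrightarrow{b}x_1,\qquad x_1\xrightarrow{a}x_2,\qquad x_2\xrightarrow{a,b}x_2.$$

It generates the strings that have no prefix in $a^*bb$. Since $G_0$ is deterministic and all its states are marked, $L(R)\subseteq L(G_0)$ implies $R\prec G_0$. Conditions (SO1) and (SO2) hold trivially. Thus a subautomaton $H$ of such an $R$ is admissible exactly when it has the following property.

> **(∗)** Every state of $H$ has an $a$-transition in $H$. Every state reached in $H$ by a string outside $a^*b$ has a $b$-transition in $H$.

**Definition 11.** Let $\psi$ be a formula with variables $v_1,\dots,v_N$ and clauses $C_1,\dots,C_m$, which include $v_i\vee\neg v_i$ for every $i$. Let $0\le k<N$. The specification $R_{\psi,k}$ has the following states, where $\beta\in\{0,1\}$:

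- clause states $c_1,\dots,c_m$, with $c_1$ initial;
- literal states $\ell_i^\beta$ for $1\le i\le N$;
- digit states $d_i^\beta$ for $1\le i\le k+1$;
- two sinks $\top$ and $\bot$.

Only $\top$ is marked. The transitions are as follows.

| State | $a$-successors | $b$-successors |
|---|---|---|
| $c_j$ | $c_{\min(j+1,m)}$ | all $\ell_i^\beta$ such that $v_i=\beta$ makes a literal of $C_j$ true |
| $\ell_i^\beta$ | $d_1^0,\ d_1^1,\ \ell_i^{1-\beta}$ | none |
| $d_i^0$, $i\le k$ | $d_{i+1}^0,\ d_{i+1}^1,\ \ell_i^1$ | $\bot$ |
| $d_i^1$, $i\le k$ | $\top,\ \ell_i^0$ | $d_{i+1}^0,\ d_{i+1}^1$ |
| $d_{k+1}^0$ | $\bot,\ \ell_{k+1}^1$ | $\top$ |
| $d_{k+1}^1$ | $\top,\ \ell_{k+1}^0$ | $\bot$ |
| $\top$ | $\top$ | $\top$ |
| $\bot$ | $\bot$ | $\bot$ |

Strings in $a^*b$ lead only to literal states, which have no $b$-transition. Hence $R_{\psi,k}\prec G_0$. For a satisfying assignment $\nu$, let $H_\nu$ be induced by the clause states, the sinks, and all states $\ell_i^{\nu_i}$ and $d_i^{\nu_i}$.

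**Proposition 7.** The admissible subautomata of $R_{\psi,k}$ are exactly the $H_\nu$ with $\nu$ satisfying $\psi$.

*Proof.* Let $H$ be admissible. By (∗), no $a$-transition of $H$ enters a literal state. Since $H$ is induced, it cannot contain $\ell_i^{1-\beta}$ together with $\ell_i^\beta$ or with $d_i^\beta$.

The required $a$-transitions force all clause states into $H$, and each of them needs a $b$-successor. Thus $H$ contains exactly one state $\ell_i^{\nu_i}$ for each $i$, and the resulting assignment $\nu$ satisfies $\psi$. Only the digit states $d_i^{\nu_i}$ can belong to $H$. The literal states need an $a$-successor, which forces $d_1^{\nu_1}$. For $i\le k$, the state $d_i^{\nu_i}$ forces $d_{i+1}^{\nu_{i+1}}$. The last digit state forces both sinks. So $H=H_\nu$.

Conversely, let $\nu$ satisfy $\psi$. All the listed states of $H_\nu$ are accessible. Its literal states have an $a$-transition and are reached only by strings in $a^*b$. Its other states have both events. Hence (∗) holds. ∎

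**Proposition 8.** Let $\nu,\nu'$ satisfy $\psi$. If they agree on $v_1,\dots,v_{k+1}$, then $H_\nu\approx H_{\nu'}$. Otherwise, let $i$ be the first position where they differ, say with $\nu_i=0$ and $\nu'_i=1$.

1. If $i\le k$, then $H_\nu$ is strictly below $H_{\nu'}$ in $\prec$.
2. If $i=k+1$, then $H_\nu$ and $H_{\nu'}$ are incomparable.

*Proof.* Let $N_\nu$ be the part of $H_\nu$ reachable from $d_1^{\nu_1}$. It is deterministic and has both events at every state. A simulation from $N_\nu$ to $N_{\nu'}$ extends to one from $H_\nu$ to $H_{\nu'}$, by relating all clause states to each other and all literal states to each other. Conversely, the string $ba$ leads only to the first digit state. Hence $H_\nu\prec H_{\nu'}$ if and only if $N_\nu\prec N_{\nu'}$. This proves the first assertion.

Before position $i$, the two chains of digit states have matching transitions. The comparison in either direction therefore reduces to that of $d_i^0$ in $N_\nu$ and $d_i^1$ in $N_{\nu'}$.

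Let $i\le k$. The state $\top$ simulates every state, and every state of $N_{\nu'}$ simulates $\bot$. Hence $d_i^0\prec d_i^1$. The converse fails, because $a$ leads to a marked state from $d_i^1$ but not from $d_i^0$.

Let $i=k+1$. Then $a$ leads to a marked state only from $d_i^1$, and $b$ does so only from $d_i^0$. Neither state simulates the other. ∎

**Theorem 3.** Deciding whether a specification has a $\prec$-supremal admissible subautomaton is $\Delta_2^p$-complete. Finding a $\prec$-maximal admissible subautomaton, or reporting that none exists, can be done in $\mathrm{FP}^{\mathrm{NP}}$ and is $\mathrm{FP}^{\mathrm{NP}}$-hard. The lower bounds hold for the fixed plant $G_0$ and specifications with $R\prec G_0$.

*Proof.* The upper bounds follow from Proposition 6 and Theorem 2.

Take an instance $(\varphi,k)$ of Lemma 1. Insert a fresh variable immediately after $v_k$ and renumber, so that it becomes $v_{k+1}$. Obtain $\psi$ by adding the clause $\neg v_k\vee v_{k+1}$ and all clauses $v_i\vee\neg v_i$.

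If $\varphi$ is unsatisfiable, then $R_{\psi,k}$ has no admissible subautomaton. Otherwise, let $\beta_1\cdots\beta_k$ be the first $k$ bits of the largest satisfying assignment of $\varphi$. By Propositions 7 and 8, the maximal admissible subautomata are exactly those $H_\nu$ for which $\nu$ begins with these bits. Any one of them reveals the bits, which proves $\mathrm{FP}^{\mathrm{NP}}$-hardness.

If $\beta_k=1$, then $\nu_{k+1}=1$ is forced. All maximal members are then equivalent, and hence supremal. If $\beta_k=0$, both values of $\nu_{k+1}$ occur. There are then two incomparable maximal members, so none is supremal. ∎

**Remark 4.** Theorem 3 remains true for simulation-based controllability alone, as studied in [7]. Conditions (S) and (C) are decidable in polynomial time, and the other conditions are trivial for $G_0$.

**Remark 5.** Let $N=k+1$ and let $\psi$ consist only of the clauses $v_i\vee\neg v_i$. Then $R_{\psi,k}$ has $O(k)$ states and a strictly increasing chain of $2^k$ admissible subautomata. Repeatedly asking an oracle for *some* improvement can thus take exponentially many rounds. The index avoids this.

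### C. Supremal Subautomata under Inclusion

Inclusion of state sets is the order underlying the lattice of [6]. For this order, calculability can be replaced by an exact condition.

**Proposition 9.** There is a supremal admissible subautomaton under inclusion of state sets if and only if an admissible subautomaton exists and the union of the state sets of any two admissible subautomata induces an admissible subautomaton.

*Proof.* Sufficiency follows from finiteness. For necessity, let $H^*$ be supremal, let $H_1,H_2$ be admissible, and let $U$ be induced by the union of their state sets. We apply Proposition 6. We have $U\prec H^*\prec G$, and $U$ inherits (ii) from $H_1$.

For (i), let $q$ be reached in $U$ by $s\neq\epsilon$, and let $s\sigma\in L(G)$. Then $q$ has a $\sigma$-transition in $H^*$.

The state $q$ is also reached by a nonempty string $s'$ in some $H_j$. This is clear if $q\ne q_0$. If $q=q_0$, the last transition of the path in $U$ starts in some $H_j$, and therefore belongs to $H_j$.

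Now $s'\sigma\in L(H^*)\subseteq L(G)$. By (i) for $H_j$, the state $q$ has a $\sigma$-transition in $H_j$, and hence in $U$. ∎

**Theorem 4.** Deciding whether a supremal admissible subautomaton exists is

1. in DP, coNP-hard, and DP-complete under randomized reductions, when subautomata are ordered by inclusion of state sets;
2. PSPACE-complete, when they are ordered by inclusion of marked languages.

The lower bounds hold for the fixed plant $G_0$ and specifications with $R\prec G_0$.

*Proof.* 1) By Proposition 6, the first condition of Proposition 9 is in NP and the second is in coNP. Distinct subautomata $H_\nu$ of $R_{\psi,0}$ have incomparable state sets. By Proposition 7, a supremal one exists exactly when $\psi$ has a unique satisfying assignment. Lemma 2 gives the lower bounds.

2) State sets can be enumerated, and marked languages compared, in polynomial space.

For hardness, let $B$ be an automaton over $\Sigma=\{a,b\}$ with initial state $p_0$. By adding an unmarked sink, we may assume that every state has both events. Add an initial state $c$ and states $\ell^0,\ell^1,e^0,e^1,\top$. Among the new states, only $e^1$ and $\top$ are marked. For $\beta\in\{0,1\}$, add the transitions

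$$c\xrightarrow{a}c,\qquad c\xrightarrow{b}\ell^\beta,\qquad \ell^\beta\xrightarrow{a}\ell^{1-\beta},\qquad \ell^\beta\xrightarrow{a}e^\beta,$$

$$e^0\xrightarrow{a,b}\top,\qquad \top\xrightarrow{a,b}\top,\qquad e^1\xrightarrow{a,b}p_0.$$

This specification is simulated by $G_0$. By (∗), each admissible subautomaton contains exactly one of $\ell^0,\ell^1$. There is just one containing $\ell^0$, and its marked language is $a^*ba\,\Sigma^+$. Among those containing $\ell^1$, the largest keeps all accessible states of $B$, and its marked language is $a^*ba\,(\{\epsilon\}\cup\Sigma L_m(B))$.

Only the second language contains $ba$. So a supremal member exists exactly when the second language includes the first, that is, when $L_m(B)=\Sigma^*$. Lemma 2 completes the proof. ∎

## VI. EXAMPLE

We first illustrate the index. Number the events as $a=1$ and $b=2$, and let no state be marked. The automaton $A$ executes $a$ and moves nondeterministically to a state offering only $a$ or to a state offering only $b$. The automaton $B$ executes $a$ and then offers both events. Both stop after two events. They generate the same language, but $B$ is strictly more permissive. We have

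$$T_2(A)=\{(1,\{(2,\emptyset)\}),\ (1,\{(1,\emptyset)\})\},\qquad T_2(B)=\{(1,\{(2,\emptyset),(1,\emptyset)\})\}.$$

The first round of Algorithm 1 produces

$$c_\emptyset(T_2(A))=0,1,0,2,0,0,\mathbf 0,1,2,1,1,0,0,$$

$$c_\emptyset(T_2(B))=0,1,0,2,0,0,\mathbf 1,1,0,0.$$

The seventh entry gives $\mu(A)<\mu(B)$, whatever is appended later.

Next, take the plant $G_0$ and the specification $R_{\psi,1}$, where $\psi$ consists of $\neg v_1\vee v_2$ and the two tautological clauses. The admissible subautomata are $H_{00}$, $H_{01}$ and $H_{11}$. None is supremal under inclusion of state sets. Under simulation, the first two are incomparable and both lie strictly below $H_{11}$. Algorithm 2 therefore selects $H_{11}$ and stops.

If the clause $v_1$ is added, $H_{11}$ is the only admissible subautomaton, so it is supremal in all three orders. Yet the specification is not calculable in the sense of [6]. The state $\ell_1^1$ is reached by several strings and lacks the uncontrollable event $b$, which the plant can execute after one of them. Thus a failure of the test in Step 1 of [6, Algorithm 2] does not imply that no supremal subautomaton exists.

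## VII. CONCLUSIONS

Permissiveness in the simulation preorder can be measured by a single rational number, computable in polynomial time for every finite automaton. Maximizing this number yields maximal solutions in any polynomially described family, even when no closure property is available. For simulation-based controllable and strong observable subautomata, the resulting $\Delta_2^p$ and $\mathrm{FP}^{\mathrm{NP}}$ bounds are tight already for a fixed three-state plant. Under inclusion of state sets, DP-completeness was obtained only for randomized reductions. We have not determined the least possible number of digits of an index.
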